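# Sharp Convergence Conditions for the Dai–Kou Conjugate Gradient Method with Nonsummable Line Search Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Kou proved that their truncated conjugate gradient method satisfies $\liminf\|\nabla f(x_k)\|=0$ under three hypotheses: the tolerances of the improved Wolfe line search are summable, the scaling parameter is one of four given choices, and the iterates are bounded. We work, as they do, with functions that are bounded below and have an $L$-Lipschitz gradient. For runs with bounded function values, we replace the three hypotheses by a single weaker condition and allow small relative errors in the gradient. When any two of the hypotheses are kept, the new condition is necessary as well as sufficient in the worst case. We then treat a constant tolerance $\bar\eta\le LR^2$, for the standard scalings and iterates in a ball of radius $R$. The worst-case attainable gradient norm is of exact order $(L^2R\bar\eta)^{1/3}$. Nevertheless, the whole sequence converges to a stationary point if $f$ is $C^2$, its critical points in the ball are nondegenerate with distinct values, the curvature condition is two-sided, and the tolerance and gradient errors are small enough. No restarts are required.

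**Key words:** conjugate gradient method, improved Wolfe line search, global convergence, inexact function values, Zoutendijk condition.

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathcal R^n,\tag{1.1}$$

under the following standing hypothesis.

**Assumption 1.1.** *(i) $f_*=\inf f>-\infty$; (ii) $f$ is differentiable, and $\nabla f$ is Lipschitz continuous with constant $L>0$ in the Euclidean norm.*

A conjugate gradient method for (1.1) starts from $d_1=-g_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$

where $\alpha_k>0$ and $g_k$ is $\nabla f(x_k)$ or an approximation to it. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell [13] showed that the Polak–Ribière–Polyak method can cycle on nonconvex functions. Gilbert and Nocedal [7] restored convergence by keeping $\beta_k$ nonnegative, and Dai and Liao [6] and Hager and Zhang [9] adapted this analysis to other truncations. Dai and Kou [5] derived from the scaled memoryless BFGS method the family

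$$\beta_k(\tau_k)=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\big(\tau_k+\tau_k^H-\tau_k^B\big)\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad \tau_k^H=\frac{\|y_k\|^2}{s_k^Ty_k},\quad \tau_k^B=\frac{s_k^Ty_k}{\|s_k\|^2},\tag{1.3}$$

and truncated it as

$$\beta_k=\max\Big\{\beta_k(\tau_k),\ \zeta\,\frac{g_{k+1}^Td_k}{\|d_k\|^2}\Big\},\qquad \zeta\in[0,1).\tag{1.4}$$

To cope with rounding errors, they introduced the improved Wolfe conditions

$$f_{k+1}\le f_k+\delta\,g_k^Ts_k+\eta_k,\tag{1.5}$$

$$g_{k+1}^Td_k\ge\sigma\,g_k^Td_k,\tag{1.6}$$

with $0<\delta<\sigma<1$ and tolerances $\eta_k\ge0$. They also cap $f_{k+1}-f_k$ by a fixed multiple of $|f_k|$. Our convergence results do not use this cap, and our counterexamples satisfy it. Their main result [5, Theorem 4.4] states that, with exact gradients,

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0\tag{1.7}$$

provided that

- **(H1)** $\sum_k\eta_k<\infty$;
- **(H2)** $\tau_k$ is one of $\tau_k^B$, $\tau_k^H$, $\min\{1,\tau_k^B\}$, $\min\{1,\tau_k^H\}$;
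- **(H3)** $\{x_k\}$ is bounded.

Later variants of the method, such as [11, 17], have convergence results of the same type. Note that (H1) does not cover errors of a fixed size in $f$, since a summable tolerance eventually falls below them.

More is known for directions that are kept uniformly related to the gradient. For these, Grapiglia and Sachs [8] treat nonsummable tolerances. Berahas, Cao and Scheinberg [1] show that a constant tolerance gives a gradient norm of the order of its square root. Noise-tolerant quasi-Newton methods are developed in [10, 15]. For conjugate gradient methods, the required control of the direction is enforced by restarts in [4] and, with noise, in [2]. These arguments do not apply to (1.2)–(1.4) without restarts, because the angle between $d_k$ and $-g_k$ can approach $\pi/2$. The approximate Wolfe conditions of [9] are designed for fixed errors in $f$, but, as noted in [5], they lack a global convergence guarantee.

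Our first contribution is to replace (H1)–(H3) by one condition (Theorem 4.3). It applies to runs with bounded function values and allows small relative gradient errors. In particular, any one of the hypotheses may be weakened as follows while the other two are kept.

- (H1) becomes $\inf_I\,(1+\sum_{k\in I}\eta_k)/|I|=0$, where $I$ ranges over finite intervals of indices. For example, $\eta_k\to0$ is enough.
- (H2) becomes $\underline\nu\tau_k^B\le\tau_k\le\bar\nu\tau_k^H+T_k$, with fixed $0<\underline\nu\le1\le\bar\nu$ and a nondecreasing sequence $T_k\ge0$ such that $\sum_k1/(1+T_k)=\infty$.
- (H3) becomes $\|x_k-x_1\|\le R_k$, with a nondecreasing sequence $R_k\ge1$ such that $\liminf R_k/k=0$.

Each of these conditions is necessary if (1.7) is to hold for all $f$ and all admissible steps (Theorem 5.1; there $T_k>0$).

Our second contribution concerns a constant tolerance, with $T_k\equiv0$ and bounded iterates. The worst-case attainable accuracy is of the order of the cube root of the tolerance (Theorems 4.5 and 5.2). For generic $C^2$ functions, however, a small constant tolerance costs no accuracy at all, provided that the upper slope bound of [9] is added to (1.6). The whole sequence $\{x_k\}$ then converges to a stationary point (Theorem 4.6). We know of no earlier result of these kinds for the method without restarts.

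Section 2 gives three estimates for the search directions. Section 3 combines them with the line search and strengthens the Zoutendijk condition. The convergence theorems are proved in Section 4 and the matching counterexamples in Section 5. Section 6 discusses what remains open.

## 2 The Dai–Kou Family of Search Directions

Throughout, $g_k\ne0$ and (1.6) holds for all $k$. The scalar $\beta_k$ is either (1.4) or $0$, so restarts are permitted but not required. The scaling parameter satisfies

$$\underline\nu\,\tau_k^B\le\tau_k\le\bar\nu\,\tau_k^H+T_k,\tag{2.1}$$

where $0<\underline\nu\le1\le\bar\nu$ and $\{T_k\}$ is nonnegative and nondecreasing. With exact gradients, $\tau_k^B\le\min\{L,\tau_k^H\}$. Hence (H2) implies (2.1) with $\underline\nu=\min\{1,1/L\}$, $\bar\nu=1$ and $T_k\equiv0$.

We use the constants

$$c=\min\{3/4,\ \underline\nu,\ 1-\zeta\},\qquad\kappa=\frac1{1-\sigma},\qquad B=\frac{12(4+\bar\nu)\kappa^2}{c}\ge80.$$

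Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and put

$$N_k=\|g_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad h_k=-g_k^Tu_k=N_k\cos\theta_k,\qquad q_k=-g_k^Ts_k=h_k\|s_k\|,$$

$$M_k=\frac{N_k}{\cos\theta_k}=\frac{N_k^2}{h_k},\qquad Z_k=N_k^2\cos\theta_k=\frac{N_k^3}{M_k}.$$

The first lemma is the sufficient descent property of [5], in the form needed for (2.1).

**Lemma 2.1.** *For all $k$, $-g_k^Td_k\ge cN_k^2$.*

*Proof.* The claim holds for $k=1$. Suppose that it holds for $k$. Decompose

$$g_{k+1}=au_k+z,\qquad y_k=bu_k+v,\qquad z,v\perp u_k.$$

Then $b=a+h_k$, and (1.6) gives $b\ge h_k/\kappa>0$. Set $\rho=a/b$. Since $\tau_k^B=b/\|s_k\|$ and $\tau_k^H=(b^2+\|v\|^2)/(b\|s_k\|)$, formula (1.3) reads

$$\beta_k(\tau_k)\|d_k\|=a+\frac{(z-\rho v)^Tv}{b}-\tau_k\|s_k\|\rho.\tag{2.2}$$

The last term equals $-(\tau_k/\tau_k^B)a$. So if $\beta_k=\beta_k(\tau_k)$, then

$$-g_{k+1}^Td_{k+1}=\tfrac34\|z\|^2+\big\|\tfrac12z-\rho v\big\|^2+\frac{\tau_k}{\tau_k^B}a^2\ge cN_{k+1}^2.$$

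Otherwise $-g_{k+1}^Td_{k+1}$ equals $N_{k+1}^2-\zeta a^2$ or $N_{k+1}^2$, and the claim again holds. □

The next estimate is essentially that of Gilbert and Nocedal [7]; see also [5, Lemma 4.3].

**Lemma 2.2.** *For all $k$, $\|u_{k+1}-u_k\|\le(4/c)\cos\theta_{k+1}$.*

*Proof.* Write $u_{k+1}=r+\lambda u_k$, where $r=(-g_{k+1}+\min\{\beta_k,0\}d_k)/\|d_{k+1}\|$ and $\lambda\ge0$. By (1.4), $\|r\|\le2N_{k+1}/\|d_{k+1}\|$. Since $u_k$ and $u_{k+1}$ are unit vectors, $|\lambda-1|\le\|r\|$, so $\|u_{k+1}-u_k\|\le2\|r\|$. Finally, Lemma 2.1 gives $N_{k+1}/\|d_{k+1}\|\le\cos\theta_{k+1}/c$. □

The third lemma is a scale-free substitute for Property $(*)$ of [7].

**Lemma 2.3.** *Let $t_k=\|y_k\|/N_k$ and $r_k=T_kq_k/N_k^2$. Then*

$$M_{k+1}\le\frac B{12}\,M_k\,(t_k+t_k^2+r_k).\tag{2.3}$$

*Proof.* We keep the notation of Lemma 2.1. As $1-\rho=h_k/b\in(0,\kappa]$, we have $|\rho|\le\kappa$. Using $N_k\le M_k$, we get

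$$|a|=|\rho|b\le\kappa M_kt_k.$$

The vector $z-\rho v$ is $(1-\rho)v$ plus the component of $g_k$ orthogonal to $u_k$. Together with $1/b\le\kappa/h_k$, this gives

$$\frac{|(z-\rho v)^Tv|}b\le M_k(\kappa t_k+\kappa^2t_k^2).$$

Moreover, $\tau_k^H\|s_k\|=\|y_k\|^2/b\le\kappa M_kt_k^2$ and $T_k\|s_k\|=M_kr_k$. By (2.1), (2.2) and $|\beta_k|\|d_k\|\le\max\{|\beta_k(\tau_k)|\|d_k\|,|a|\}$,

$$|\beta_k|\|d_k\|\le M_k\big(2\kappa t_k+(1+\bar\nu)\kappa^2t_k^2+\kappa r_k\big).$$

Next, $h_k\le\kappa\|y_k\|$ means that $N_k\le\kappa M_kt_k$. Thus $N_{k+1}\le N_k+\|y_k\|\le2\kappa M_kt_k$. Adding the last two bounds,

$$\|d_{k+1}\|\le(4+\bar\nu)\kappa^2M_k(t_k+t_k^2+r_k).$$

Lemma 2.1 gives $M_{k+1}\le\|d_{k+1}\|/c$, and (2.3) follows. □

**Remark 1.** The choice $\tau_k=\tau_k^H+\tau_k^B$ turns (1.3) into the Hager–Zhang formula [9]. Our results therefore also cover that formula with the truncation (1.4), by taking $\bar\nu=2$.

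## 3 The Improved Wolfe Line Search with Inexact Data

From now on the computed gradients satisfy

$$\|g_k-\nabla f(x_k)\|\le\xi N_k,\qquad0\le\xi\le\frac1{8B}.\tag{3.1}$$

Exact gradients correspond to $\xi=0$. We will use two consequences of (3.1) and the standard inequality $\|\nabla f\|^2\le2L(f-f_*)$:

$$\tfrac12\|\nabla f(x_k)\|\le N_k\le2\|\nabla f(x_k)\|,\qquad N_k^2\le8L(f_k-f_*).\tag{3.2}$$

Condition (1.5) is stated for the true function values. Errors in these values are absorbed by $\eta_k$; see Remark 3. Put $\Lambda_k=4L+T_k$.

**Lemma 3.1.** *Under Assumption 1.1 and (3.1), for all $k$,*

$$Z_k\le B\Lambda_kq_k+\tfrac12Z_{k+1},\tag{3.3}$$

$$\frac12\log\frac{M_{k+1}}{M_k}\le-1+\frac{BL\|s_k\|}{N_k}+\frac{BT_kq_k}{N_k^2}.\tag{3.4}$$

*Proof.* Let $p_k=L\|s_k\|/N_k$. From $\|y_k\|\le L\|s_k\|+\xi(2N_k+\|y_k\|)$ we obtain

$$t_k\le2p_k+\frac1{2B}.\tag{3.5}$$

There are three cases for (3.3).

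- If $t_k\ge1/B$, then $p_k\ge1/(4B)$, and so $Z_k=N_kh_k\le4BLq_k$.
- If $r_k\ge1/B$, then $Z_k\le N_k^2\le BT_kq_k$.
- Otherwise (2.3) gives $M_{k+1}\le M_k/4$, while $N_{k+1}^3\ge(1-1/B)^3N_k^3\ge N_k^3/2$. Hence $Z_{k+1}\ge2Z_k$.

This proves (3.3). By (3.5), $t_k+t_k^2\le1/B+2p_k+8p_k^2$. Substituting into (2.3) gives

$$\frac{M_{k+1}}{M_k}\le\frac1{12}\big(1+2Bp_k+8Bp_k^2+Br_k\big)\le e^{-2}\,e^{2B(p_k+r_k)},$$

which is (3.4). □

**Lemma 3.2.** *Under the same assumptions, if $N_k\le G$ for $m\le k\le j+1$, then*

$$\sum_{k=m}^j\frac{Z_{k+1}}{\Lambda_k}\le2B\sum_{k=m}^jq_k+\frac{2G^2}{\Lambda_m}.\tag{3.6}$$

*Proof.* Let $S$ be the left-hand side and $S'=\sum_{k=m}^jZ_k/\Lambda_k$. By (3.3), $S'\le B\sum_{k=m}^j q_k+S/2$. Since $0\le Z_k\le G^2$ and $\Lambda_k$ is nondecreasing,

$$S-S'\le\frac{Z_{j+1}}{\Lambda_j}+\sum_{k=m+1}^jZ_k\Big(\frac1{\Lambda_{k-1}}-\frac1{\Lambda_k}\Big)\le\frac{G^2}{\Lambda_m}.$$

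The two inequalities give (3.6). □

**Remark 2.** Summing (1.5) yields

$$\delta\sum_{k=m}^jq_k\le f_m-f_{j+1}+\sum_{k=m}^j\eta_k.\tag{3.7}$$

Under (H1) and with bounded $T_k$, Lemma 3.2 therefore gives $\sum\|g_k\|^2\cos\theta_k<\infty$. The Zoutendijk condition [18], used in [5], has $\cos^2\theta_k$ in place of $\cos\theta_k$. The first power is what allows us, through Lemma 2.2, to bound the total turning of the path by the decrease in $f$.

## 4 Algorithm and Convergence Analysis

The scheme that we analyze is the following.

**Algorithm 4.1.**

*Step 0.* Given $x_1$, compute $g_1$ satisfying (3.1). If $g_1=0$, stop. Set $d_1=-g_1$ and $k=1$.

*Step 1.* Find $\alpha_k>0$ and $g_{k+1}$ satisfying (1.5), (1.6) and (3.1), where $x_{k+1}=x_k+\alpha_kd_k$. If $g_{k+1}=0$, stop.

*Step 2.* Choose $\tau_k$ satisfying (2.1). Compute $\beta_k$ by (1.4), or optionally set $\beta_k=0$. Form $d_{k+1}$ by (1.2), increase $k$ by one and go to Step 1.

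If the algorithm stops, it does so at a stationary point, by (3.1). A *run* means an infinite sequence generated by it. Assumption 1.1 is in force throughout this section.

We combine (3.4) with the summation by parts that bounds the length of a curve in a ball by its total curvature (compare Chakerian [3]).

**Lemma 4.2.** *For $\gamma>0$, define*

$$W_k=\frac12\log\frac{M_k}\gamma-\frac{BL}\gamma\,u_k^T(x_k-x_1).$$

*If $N_k\ge\gamma$ and $N_{k+1}\ge\gamma$, then*

$$W_{k+1}-W_k\le-1+\frac{4BL}{c\gamma^3}\|x_{k+1}-x_1\|\,Z_{k+1}+\frac B{\gamma^2}T_kq_k.\tag{4.1}$$

*Proof.* By Lemma 2.2 and $\cos\theta_{k+1}\le Z_{k+1}/\gamma^2$,

$$\begin{aligned}u_k^T(x_k-x_1)-u_{k+1}^T(x_{k+1}-x_1)&=-\|s_k\|+(u_k-u_{k+1})^T(x_{k+1}-x_1)\\&\le-\|s_k\|+\frac{4}{c\gamma^2}\|x_{k+1}-x_1\|Z_{k+1}.\end{aligned}$$

Multiply by $BL/\gamma$ and add (3.4). □

We can now prove the main convergence theorem.

**Theorem 4.3.** *Consider a run of Algorithm 4.1 with $\sup_kf_k<\infty$. Let $\{R_k\}$ be nondecreasing with $R_k\ge\max\{1,\|x_k-x_1\|\}$, and let*

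$$w_k=\frac1{(1+T_k)R_{k+1}}.$$

*If*

$$\sup_I\ \frac{\sum_{k\in I}w_k}{1+\sum_{k\in I}\big(\eta_k+w_k(R_{k+1}-R_k)\big)}=\infty,\tag{4.2}$$

*where $I$ ranges over finite intervals of indices, then (1.7) holds.*

*Proof.* Suppose that (1.7) fails. By (3.2), there are constants with $0<\gamma\le N_k\le G$ for all $k$. Below, $C$ denotes constants that do not depend on any index. Define

$$V_k=W_k+\frac{BL}\gamma R_k.$$

Since $M_k\ge N_k\ge\gamma$, we have $V_k\ge0$.

We first show that

$$V_m\le C\Lambda_mR_m\quad\text{for all }m.\tag{4.3}$$

Fix $m$. For $k<m$ we have $\|s_k\|\le2R_m$, $Z_{k+1}\le G^3/M_{k+1}$ and $q_k\le2R_mG^2/M_k$. By (4.1), there is a threshold $M^*=C\Lambda_mR_m\ge G$ such that $W_{k+1}\le W_k$ whenever $k<m$ and both $M_k$ and $M_{k+1}$ exceed $M^*$.

Let $i\le m$ be the last index with $M_i\le M^*$. It exists because $M_1=N_1\le G$. If $i=m$, then (4.3) is immediate. If $i<m$, we apply (2.3) with $t_i\le2G/\gamma$ and $M_ir_i=T_i\|s_i\|\le2\Lambda_mR_m$. This gives $M_{i+1}\le C\Lambda_mR_m$, and therefore

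$$W_m\le W_{i+1}\le\frac12\log\frac{C\Lambda_mR_m}{\gamma}+\frac{BL}{\gamma}R_m.$$

So (4.3) holds in this case too.

Now let $I=\{m,\dots,j\}$. The weights $w_k$ are nonincreasing and $V_k\ge0$, so summation by parts and (4.3) give

$$\sum_{k\in I}w_k(V_k-V_{k+1})\le w_mV_m\le C.$$

Multiply (4.1) by $w_k$ and sum over $I$. Since $w_kR_{k+1}\le C/\Lambda_k$ and $w_kT_k\le1$, we obtain

$$\sum_{k\in I}w_k\le C+C\sum_{k\in I}w_k(R_{k+1}-R_k)+C\sum_{k\in I}\frac{Z_{k+1}}{\Lambda_k}+C\sum_{k\in I}q_k.$$

By (3.6), (3.7) and the boundedness of $\{f_k\}$, the last two terms are at most $C(1+\sum_{k\in I}\eta_k)$. Hence the quotient in (4.2) is bounded independently of $I$, a contradiction. □

**Corollary 4.4.** *A run of Algorithm 4.1 satisfies (1.7) in each of the following cases.*

*(i) $\{x_k\}$ and $\{T_k\}$ are bounded, and*

$$\inf_I\frac{1+\sum_{k\in I}\eta_k}{|I|}=0.\tag{4.4}$$

*(ii) $\{x_k\}$ is bounded, $\sum\eta_k<\infty$ and $\sum1/(1+T_k)=\infty$.*

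*(iii) $\{T_k\}$ is bounded, $\sum\eta_k<\infty$ and $\liminf R_k/k=0$, with $R_k$ as in Theorem 4.3.*

*Proof.* In each case $\{f_k\}$ is bounded. For (i) and (ii), take $R_k$ constant in (4.2).

For (iii), let $\varepsilon\in(0,1)$ and choose $j$ with $R_{j+1}\le\varepsilon^2j$. Let $m$ maximize $R_k-\varepsilon k$ over $1\le k\le j+1$. Then $R_m-\varepsilon m\ge R_1-\varepsilon>0$, so $m<\varepsilon j$. For $I=\{m,\dots,j\}$, it follows that

$$\sum_{k\in I}w_k\ge\frac{1-\varepsilon}{(1+\sup_kT_k)\,\varepsilon^2}.$$

By the choice of $m$, all partial sums $\sum_{k=m}^l(R_{k+1}-R_k-\varepsilon)$ with $l\le j$ are nonpositive. As $w_k$ is nonincreasing, summation by parts gives

$$\sum_{k\in I}w_k(R_{k+1}-R_k)\le\varepsilon\sum_{k\in I}w_k.$$

Letting $\varepsilon\to0$ proves (4.2). □

Each of the three cases contains [5, Theorem 4.4]. The hypotheses can also be relaxed together. For instance, (4.2) holds for $T_k=k^a$, $R_k=R_1k^b$ and $\eta_k=o(k^{-a-b})$ whenever $a,b\ge0$, $b<1$ and $a+b\le1$.

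We turn to tolerances that do not vanish.

**Theorem 4.5.** *Consider a run of Algorithm 4.1 with $T_k\equiv0$, $\|x_k-x_1\|\le R$ and $\eta_k\le\bar\eta$ for all $k$. Then*

$$\inf_k\|g_k\|\le\Big(\frac{36B^2}{c\,\delta}\,L^2R\,\bar\eta\Big)^{1/3}.\tag{4.5}$$

*Proof.* We may assume that $\gamma=\inf_kN_k>0$. Fix $j$ and let $F=f_1-f_*+j\bar\eta$. By (1.5) and (3.2), $N_k^2\le8LF$ for $k\le j+1$. Hence (3.6) and (3.7) give

$$\sum_{k=1}^jZ_{k+1}\le\frac{8BLF}\delta+16LF\le\frac{9BLF}\delta.$$

Sum (4.1) over $k=1,\dots,j$, and use $W_1=\frac12\log(N_1/\gamma)$ and $W_{j+1}\ge-BLR/\gamma$. This yields

$$j\le\frac12\log\frac{N_1}\gamma+\frac{BLR}\gamma+\frac{36B^2L^2R}{c\,\delta\,\gamma^3}\,(f_1-f_*+j\bar\eta).$$

Divide by $j$ and let $j\to\infty$. □

For absolute gradient errors of size at most $e$, either some $\|g_k\|$ is below $8Be$ or (3.1) holds with $\xi=1/(8B)$. Thus (4.5) remains true if its right-hand side is replaced by the maximum of itself and $8Be$.

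Theorem 5.2 will show that the order in (4.5) cannot be improved uniformly in $f$. For a fixed generic $f$, much more is true. We add the condition

$$g_{k+1}^Td_k\le-\sigma'g_k^Td_k,\qquad\sigma'\in[0,1).\tag{4.6}$$

It is part of the strong Wolfe conditions and of the approximate Wolfe conditions of [9]. The use of the trapezoidal rule in Step 2 below is the idea behind the latter.

**Theorem 4.6.** *Let $f\in C^2$, and let $\Omega$ be a closed ball in which the critical points of $f$ have nonsingular Hessians and pairwise distinct function values. There exist $\bar\eta>0$ and $\bar\xi>0$, depending only on $f$, $\Omega$ and $\delta,\sigma,\sigma',\zeta,\underline\nu,\bar\nu$, with the following property. For every run of Algorithm 4.1 with $T_k\equiv0$, $\eta_k\le\bar\eta$ and $\xi\le\bar\xi$ that satisfies (4.6):*

*(i) if the run stays in $\Omega$, then $\{x_k\}$ converges to a critical point of $f$;*

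*(ii) the run stays in $\Omega$ whenever $\Omega\supset\{x:f(x)\le f(x_1)+1\}$.*

*Proof.* Let $P$ be the set of critical points in $\Omega$. It is finite, since these points are isolated. If $P$ is empty, then Theorem 4.5 shows that no run stays in $\Omega$ when $\bar\eta$ is small, and the hypothesis of (ii) cannot hold. So assume $P\ne\emptyset$.

For $p\in P$, let $U_p$ be the intersection of $\Omega$ with a small open ball centered at $p$. We take these balls so small that the intervals $f(U_p)$ are at distance at least some $\Delta>0$ from one another. Put

$$\Omega_p=\Omega\setminus\bigcup_{p'\ne p}U_{p'}.$$

By nondegeneracy and compactness, there is $\mu>0$ such that $\|\nabla f(x)\|\ge2\mu\|x-p\|$ for all $p\in P$ and $x\in\Omega_p$. Call $x_m,\dots,x_{j+1}$ a *$p$-segment* if all these points lie in $\Omega$ and $x_k\in\Omega_p$ for $m<k\le j$. Define

$$X_k=\|x_k-p\|(x_k-p),\qquad\lambda_k=(\|x_k-p\|+\|x_{k+1}-p\|)\,\|s_k\|\ge\|s_k\|^2.$$

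*Step 1. A weighted length bound.* For any vectors $v$ and $z$,

$$(\|v\|v-\|z\|z)^T(v-z)=\tfrac12(\|v\|+\|z\|)\big(\|v-z\|^2+(\|v\|-\|z\|)^2\big).$$

Hence $\lambda_k\le2u_k^T(X_{k+1}-X_k)$. On a $p$-segment we have $\|X_k\|\le N_k^2/\mu^2$ for $m<k\le j$, by (3.2). Let $D$ be the diameter of $\Omega$. Summation by parts and Lemma 2.2 give

$$\sum_{k=m}^j\lambda_k\le4D^2+2\sum_{k=m+1}^j(u_{k-1}-u_k)^TX_k\le4D^2+\frac8{c\mu^2}\sum_{k=m+1}^jZ_k.$$

Applying Lemma 3.2 with $G=2\max_\Omega\|\nabla f\|$, we obtain

$$\sum_{k=m}^j\lambda_k\le C_1\Big(1+\sum_{k=m}^jq_k\Big).\tag{4.7}$$

The constant $C_1$ depends only on $f$, $\Omega$ and the fixed parameters. In particular, it does not depend on $\xi$ or on the tolerances.

*Step 2. The tolerance actually used.* Let $\delta'=\min\{\delta,(1-\sigma')/2\}$, and fix $\epsilon>0$ with

$$\epsilon C_1\le\tfrac12\min\{\delta',\ \Delta,\ 1/|P|\}.$$

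Choose $\varrho>0$ such that $\|\nabla^2f(x)-\nabla^2f(x')\|\le\epsilon$ for all $x,x'\in\Omega$ with $\|x-x'\|\le\varrho$. Set

$$\bar\eta=\min\{\epsilon\varrho^2,\ 1/2\},\qquad\bar\xi=\min\{1/(8B),\ \epsilon/(2L)\}.$$

We claim that, for every $p\in P$ and whenever $x_k,x_{k+1}\in\Omega$,

$$f_{k+1}\le f_k-\delta'q_k+\epsilon\lambda_k.\tag{4.8}$$

If $\|s_k\|>\varrho$, this follows from (1.5), because $\eta_k\le\epsilon\varrho^2\le\epsilon\lambda_k$. If $\|s_k\|\le\varrho$, then

$$\begin{aligned}&f_{k+1}-f_k-\tfrac12\big(\nabla f(x_k)+\nabla f(x_{k+1})\big)^Ts_k\\&\qquad=\int_0^1(\tfrac12-t)\,s_k^T\big(\nabla^2f(x_k+ts_k)-\nabla^2f(x_k)\big)s_k\,dt\le\tfrac14\epsilon\lambda_k.\end{aligned}$$

By (3.2), $N_k\le2L\|x_k-p\|$, and likewise for $k+1$. Replacing the true gradients by $g_k$ and $g_{k+1}$ therefore costs at most

$$\tfrac12\xi(N_k+N_{k+1})\|s_k\|\le\xi L\lambda_k\le\tfrac12\epsilon\lambda_k.$$

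Finally, (4.6) gives $\frac12(g_k+g_{k+1})^Ts_k\le-\delta'q_k$. This proves (4.8).

Combining (4.7) and (4.8), we see that every $p$-segment satisfies

$$f_{j+1}-f_m+\frac{\delta'}2\sum_{k=m}^jq_k\le\epsilon C_1.\tag{4.9}$$

*Step 3. Splitting the run.* Consider a finite or infinite initial part of the run that lies in $\Omega$. Give $x_k$ the label $p$ if $x_k\in U_p$. Two consecutive labelled iterates, with labels $p$ and $p'$ in this order, are the ends of a $p$-segment. By (4.9), $f$ rises by less than $\Delta$ between them, so $f(p')\le f(p)$.

Since the critical values are distinct, a label never recurs once a different label has followed it. Cut the sequence at each iterate whose label differs from the preceding label. This gives at most $|P|$ pieces, and each is a $p$-segment, possibly infinite, for some $p$.

*Step 4. Conclusion.* Under the hypothesis of (ii), $x_1\in\Omega$. If $x_1,\dots,x_k\in\Omega$, then Step 3 and (4.9) give $f_k\le f_1+|P|\epsilon C_1\le f_1+\frac12$. Thus $f_{k+1}\le f_1+1$ by (1.5), and $x_{k+1}\in\Omega$. Induction proves (ii).

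For (i), the last piece is an infinite $p$-segment. For this $p$, (4.9) gives $\sum q_k<\infty$, and (4.7) then gives $\sum\lambda_k<\infty$. Since $\|X_{k+1}-X_k\|\le\lambda_k$, the sequence $\{X_k\}$ converges. The map $x\mapsto\|x-p\|(x-p)$ is a homeomorphism of $\mathcal R^n$, so $x_k$ converges to some $\bar x$.

By (4.8), the run satisfies (1.5) with $\delta'$ in place of $\delta$ and with the summable tolerances $\epsilon\lambda_k$. Corollary 4.4(i) now shows that $\nabla f(\bar x)=0$. □

**Remark 3.** Suppose that gradients are exact, that function values are computed with error at most $\epsilon_f$, and that (1.5) is tested on the computed values with the constant tolerance $2\epsilon_f$. An acceptable step always exists. Indeed, the first $\alpha>0$ at which $\nabla f(x_k+\alpha d_k)^Td_k=\sigma g_k^Td_k$ passes this test and satisfies (1.6) and (4.6). Every accepted step satisfies (1.5) with $\eta_k=4\epsilon_f$. So, in the setting of Theorem 4.6, fixed errors $\epsilon_f\le\bar\eta/4$ do not prevent exact convergence. The hypothesis on the critical points holds for a dense set of functions in $C^2(\Omega)$; see [12, §2].

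## 5 Examples Showing Sharpness

In this section gradients are exact, no restarts are made, and $0<\delta<\sigma<1$ and $\zeta\in[0,1)$ are arbitrary. As in Powell [13], some examples prescribe the iterates first and interpolate a function afterwards.

**Theorem 5.1.** *In each of the following cases there are a $C^\infty$ function satisfying Assumption 1.1 and a run of Algorithm 4.1 with $\inf_k\|\nabla f(x_k)\|>0$.*

*(i) $\{\eta_k\}$ is any given sequence violating (4.4). The run has $n=1$ and satisfies (H2) and (H3).*

*(ii) $\{T_k\}$ is any given positive nondecreasing sequence with $\sum1/(1+T_k)<\infty$. The run has $n=2$, $\tau_k=\tau_k^H+T_k$ and $\eta_k\equiv0$, and satisfies (H3).*

*(iii) $\{R_k\}$ is any given sequence with $R_k\ge1$ and $\liminf R_k/k>0$. The run has $n=2$, $\|x_k-x_1\|\le R_k$ and $\eta_k\equiv0$, and satisfies (H2).*

*Proof of (i).* Since (4.4) fails, there is an integer $m$ such that $\sum_{k\in I}\eta_k\ge1$ whenever $|I|=m$. Hence any $m$ consecutive indices include one with $\eta_k\ge1/m$. Let $f(x)=x^2/2$, so that all four choices in (H2) equal $1$. Put $\varrho=(3m)^{-1/2}$ and $x_1=\varrho$, and define

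$$x_{k+1}=\begin{cases}-\varrho\,\operatorname{sign}x_k,&\eta_k\ge1/m,\\ \sigma x_k,&\text{otherwise.}\end{cases}$$

By Lemma 2.1, both moves are along $d_k$, and both satisfy (1.6). For the first move, $f_{k+1}-f_k+\delta q_k\le\frac52\varrho^2\le\eta_k$. For the second, $f_k-f_{k+1}=\frac12(1+\sigma)q_k\ge\delta q_k$. So (1.5) holds, and $\sigma^{m-1}\varrho\le|x_k|\le\varrho$ for all $k$. Adding a large constant to $f$ makes the run satisfy the cap of [5] as well.

*Proof of (ii).* Let $x_1=(1,-2)^T$. Choose a smooth $f$ with $f(x_1)=5/2$ and $\nabla f(x_1)=(0,-1)^T$ that equals $\|x\|^2/2$ outside the disc of radius $1/2$ about $x_1$. The step to $x_2=(1,0)^T$ is admissible. It gives $\beta_1=1$, $d_2=(-1,1)^T$ and $\theta_2=\pi/4$.

For $k\ge2$, take $\|s_k\|=(1-\sigma)h_k$. Then

$$\|x_{k+1}\|^2=\|x_k\|^2\big(1-(1-\sigma^2)\cos^2\theta_k\big),\tag{5.1}$$

so the iterates stay in the unit disc. Condition (1.6) holds with equality, and $f_k-f_{k+1}=\frac12(1+\sigma)q_k\ge\delta q_k$.

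In the notation of Lemma 2.1, we have $v=0$, $a=-\sigma h_k$, $\|z\|=N_k\sin\theta_k$ and $\tau_k^B=\tau_k^H=1$. By (2.2), $\beta_k\|d_k\|=T_k|a|>0$, and therefore $d_{k+1}=-z+(1+T_k)|a|u_k$. For $p_k=\cot\theta_k$, this gives

$$p_{k+1}=\frac{\|z\|^2+(1+T_k)a^2}{T_k|a|\|z\|}=\sigma\Big(1+\frac1{T_k}\Big)p_k+\frac1{\sigma T_kp_k}.$$

By the arithmetic–geometric mean inequality, $p_{k+1}\ge2/\sqrt{T_k}\ge2/\sqrt{T_{k+1}}$. Since $T_k\to\infty$, for all large $k$ we get

$$p_{k+1}\le\frac{1+\sigma}2\,p_k+\frac1{2\sigma\sqrt{T_k}}.$$

The last term is square summable, and hence so is $p_k$. As $\cos\theta_k\le p_k$, the product of the factors in (5.1) is positive. Thus $\|g_k\|=\|x_k\|$ stays away from zero.

*Proof of (iii).* We use unit gradients with $g_{k+1}\perp d_k$, so that (1.6) holds and $\tau_k$ plays no role. Suppose that

$$\|g_k\|=1,\qquad g_k^Td_k=-1,\qquad\|d_k\|=1/\sin\chi_k,\qquad\chi_k\in(0,\pi/2].\tag{5.2}$$

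This is true for $k=1$ with $\chi_1=\pi/2$. Let $g_{k+1}\perp d_k$ be a unit vector and $\omega_k=g_{k+1}^Tg_k$. Then (1.4) gives $\beta_k=1-\omega_k>0$, and (5.2) holds for $k+1$ with

$$\cot\chi_{k+1}=\frac{1-\omega_k}{\sin\chi_k}.\tag{5.3}$$

Moreover, $h_k=\sin\chi_k$, and $\chi_{k+1}$ is the angle between $u_k$ and $u_{k+1}$.

The component of $g_k$ orthogonal to $d_k$ has length $\cos\chi_k$. In the plane we may therefore take $\omega_k=-\cos\chi_k$, and (5.3) gives $\chi_k=\pi/2^k$. All $u_k$ then lie within an angle $\pi/4$ of $u_2$, that is,

$$u_2^Tu_k\ge1/\sqrt2.\tag{5.4}$$

Take $\|s_k\|=\varrho=\inf_lR_l/l>0$. Then $\|x_k-x_1\|\le R_k$, and by (5.4) the iterates are at least $\varrho/\sqrt2$ apart. The values $f_k=\varrho\sum_{l\ge k}\sin\chi_l$ are bounded and satisfy $f_k-f_{k+1}=q_k$, so (1.5) holds with $\eta_k=0$.

Fix a smooth function $\psi$ that equals $1$ near the origin and vanishes outside the ball of radius $1/3$. Define

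$$f(x)=\sum_k\psi\Big(\frac{x-x_k}\varrho\Big)\big(f_k+g_k^T(x-x_k)\big).\tag{5.5}$$

The terms have disjoint supports. Hence $f$ is smooth and bounded, has a bounded Hessian, and takes the prescribed values and gradients. In particular, $\|\nabla f(x_k)\|=1$ for all $k$. □

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. For all $L,R>0$ and $0<\bar\eta\le LR^2$, there are a $C^\infty$ function on $\mathcal R^3$ satisfying Assumption 1.1 with constant $L$ and a run of Algorithm 4.1 with (H2), $\eta_k\equiv\bar\eta$, $\|x_k-x_1\|\le R$ and $g_{k+1}^Td_k=0$, such that*

$$\|\nabla f(x_k)\|\ge c_0(L^2R\bar\eta)^{1/3}\quad\text{for all }k.$$

*Proof.* We construct a cycle, lead the run into it, and then rescale.

*The cycle.* Let $J\ge14$ be an even integer, and put

$$\varphi=\frac{2\pi}J,\qquad\beta=\cos\chi=\frac1{3-2\cos\varphi},\qquad\varsigma=\frac{\cos\varphi-\beta}{1+\cos\varphi}.$$

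Since $(1-\cos\varphi)(2\cos\varphi-1)\ge0$, we have $\beta\le\cos\varphi$. Hence $\chi\ge\varphi$ and $0\le\varsigma\le1/2$. Also $\sin^2\chi\le2(1-\beta)\le2\varphi^2$, so $\sin\chi\le9/J$ and $\chi<\pi/4$.

Let $Q$ be the rotation by $\varphi$ about the third axis, composed with the sign change of the third coordinate. For $e=(\sqrt{1-\varsigma},0,\sqrt\varsigma)^T$, direct calculation gives

$$e^TQe=\beta,\qquad e^TQ^2e=1-2(1+\beta)(1-\cos\varphi)=1-\frac{1-\beta^2}\beta.$$

For integers $k$, define $\hat d_k=Q^ke/\sin\chi$ and $\hat g_k=\beta\hat d_{k-1}-\hat d_k$. Then

$$\|\hat g_k\|=1,\qquad\hat g_k^T\hat d_k=-1,\qquad\hat g_{k+1}^T\hat d_k=0,\qquad\hat g_{k+1}^T\hat g_k=\frac{\beta(\beta^2-e^TQ^2e)}{1-\beta^2}=1-\beta.$$

So (1.4) returns $\beta$ at each step, and these vectors obey the recursion (1.2). Unit steps along the $\hat d_k$ close up after $J$ steps, because $J$ is even. The horizontal projections of the $J$ points form a regular polygon with side $\sqrt{1-\varsigma}\ge1/\sqrt2$.

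*Entering the cycle.* Choose $i\ge3$ with $\pi/2^i\le\chi<\pi/2^{i-1}$. Since $\chi\ge\varphi$, we have $2^i<J$, and so $i\le J/2$. For $k\le i-1$, use the vectors $g_k$ and $d_k$ from the proof of Theorem 5.1(iii).

In $\mathcal R^3$, $\omega_{i-1}$ can be any number in $[-\cos\chi_{i-1},\cos\chi_{i-1}]$. By (5.3), $\chi_i$ can then be any number in $[\pi/2^i,\pi/2-\pi/2^i]$, and we take $\chi_i=\chi$. By (5.2), the pairs $(g_i,d_i)$ and $(\hat g_i,\hat d_i)$ have the same Gram matrix. We may thus continue with an orthogonal image of the cycle.

Take $\|s_{i-1}\|=J$, and let all other steps have length one. By (5.4), the points $x_1,\dots,x_{i-1}$ are at distance at least $J/\sqrt2$ from $x_i$. The cycle lies within $J/2$ of $x_i$. Hence all distinct iterates are at least $1/\sqrt2$ apart, and $\|x_k-x_1\|\le2J$.

Set $f_k=0$ for $k\ge i$ and $f_k=\sum_{l=k}^{i-1}q_l$ for $k<i$. Since $q_{i-1}\le J\sin2\chi\le18$, we have $0\le f_k\le\pi+18$. Condition (1.5) holds with tolerance $9/J$, because $q_k=\sin\chi\le9/J$ on the cycle. Now use (5.5) with $\varrho=1$, summing over distinct iterates. This gives a smooth, compactly supported $f$ whose gradient is Lipschitz continuous with an absolute constant $L_0$.

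*Rescaling.* Replace $f(x)$ by $\lambda\gamma f(x/\lambda)$, where $\lambda=R/(2J)$ and $\gamma=L\lambda/L_0$. The gradient now has Lipschitz constant $L$, the iterates stay within $R$ of $x_1$, and $\|g_k\|=\gamma=LR/(2L_0J)$. Condition (1.5) holds with tolerance $9LR^2/(4L_0J^3)$.

Let $J\ge14$ be the least even integer for which this tolerance is at most $\bar\eta$. Since $\bar\eta\le LR^2$, $J$ is at most an absolute constant times $(LR^2/\bar\eta)^{1/3}$. The bound on $\gamma$ follows. □

**Remark 4.** Theorem 5.1(i), with constant $\eta_k$, shows that (4.6) cannot be omitted from Theorem 4.6. Nor can the hypothesis on the critical points be omitted. To see this, place infinitely many rescaled copies of the example with $J=14$ on disjoint supports in the unit ball. Let their amplitudes decay so fast that the sum is $C^\infty$. For this single function and every $\bar\eta>0$, some run stays in the unit ball, satisfies (4.6), and cycles with a gradient of constant nonzero norm.

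## 6 Conclusions and Discussions

We have replaced hypotheses (H1)–(H3) of the Dai–Kou convergence theorem by condition (4.2), for runs with bounded function values and small relative gradient errors. When one hypothesis is relaxed at a time, the resulting condition is exact in the worst case. For bounded iterates and $T_k\equiv0$, a constant tolerance limits the worst-case accuracy to the order of its cube root. In the generic setting of Theorem 4.6, a small constant tolerance still gives convergence of the whole sequence.

The condition $\sum1/(1+T_k)=\infty$ has a counterpart for trust region methods, where Powell [14] and Toint [16] allow the model Hessians to grow in a similar way. The analogy is natural, since $\tau_kI$ is the initial Hessian approximation in the memoryless BFGS update.

Some limitations should be noted. We have not shown that (4.2) is necessary when several hypotheses are relaxed together. The counterexamples use admissible stepsizes, which need not be the ones that a particular implementation returns. When $\xi>0$, our theorems apply to runs in which Step 1 succeeds, and we do not claim that arbitrary gradient errors leave an admissible step. Finally, we have not optimized the constant $B$, so the permitted relative error $1/(8B)$ is small. Determining the largest permissible error remains open.
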